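# Rank Aggregation under Adversarial Corruptions: A Short Proof via Least Absolute Deviations

Claude

*Autonomous unpublished manuscript*

## Abstract

Rankings built from pairwise comparisons can be manipulated by anyone able to tamper with the data. Agarwal, Agarwal, Khanna and Patil (2020) proved that Bradley-Terry-Luce (BTL) weights can still be recovered efficiently on an Erdős-Rényi comparison graph of average degree $d$, when an adversary contaminates an $O(\log d/\log n)$ fraction of the edges at each vertex. We give a short, self-contained proof of this theorem. The algorithm is a classical least absolute deviations fit to the log-odds. Its error analysis uses the triangle inequality, an integral over level sets, and the Chernoff and Hoeffding bounds. The same proof allows every constant corruption rate below $1/4$, even on sparse graphs, and removes the factor $\sqrt{\log n}$ from the error. It also gives exact recovery from noiseless data on any graph in which every cut has an uncorrupted majority.

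## 1. Introduction

Recommendation systems, search engines and public leaderboards often turn pairwise preferences into a score for each item. The standard statistical model for this task is the Bradley-Terry-Luce (BTL) model (Bradley & Terry, 1952; Luce, 1959). Since a high score is valuable, some of the reported preferences may be forged or suppressed.

Agarwal et al. (2020) formalized this threat, and their main theorem (Theorem 3 of that paper) gives an efficient algorithm that withstands it. The purpose of this paper is to prove that theorem by a much shorter route. We first recall their setting.

### 1.1. Problem Formulation

There are $n\ge 2$ items, $V=[n]$, with unknown weights $\mathbf w^*$ in the open simplex $\Delta_n$. Item $i$ beats item $j$ with probability $p^*_{ij}=w_i^*/(w_i^*+w_j^*)$. The *skew* of a weight vector $\mathbf w$ is $\max_{i,j}w_i/w_j$. Like the algorithm of Agarwal et al. (2020), ours uses an upper bound $b\ge1$ on the skew of $\mathbf w^*$.

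The truthful data form a graph $G^*=(V,E^*)$. Each pair $\{i,j\}\in E^*$ is compared $L$ times, all comparisons being independent, and is labelled with the fraction $\hat p_{ij}$ won by $i$. By $L=\infty$ we mean that $\hat p_{ij}=p^*_{ij}$.

An adversary who sees $\mathbf w^*$ and all these data then inserts, deletes and relabels edges. We observe the resulting graph $G=(V,E)$, with labels $p_{ij}=1-p_{ji}\in[0,1]$. Write $E_u$ for the untouched edges, $E_a=E\setminus E_u$ for the inserted or relabelled edges, and $E_r=E^*\setminus E$ for the deleted edges. We consider two questions:

- *Can $\mathbf w^*$ be estimated without first locating the corrupted edges?*
- *Is counting edges across cuts enough to bound the error?*

**Notation.** Logarithms are natural. For an edge set $E'$, we let $E'(S,V\setminus S)$ denote its edges with exactly one end in $S$, and $E'(i)$ its edges at $i$. We put $\operatorname{logit}q=\log\frac q{1-q}$, $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. Sums over edges count each edge once.

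### 1.2. Overview of Results

Both answers are yes. In the BTL model, $\operatorname{logit}p^*_{ij}=\log(w^*_i/w^*_j)$. We therefore choose $\mathbf w$ to minimize the total absolute difference between $\log(w_i/w_j)$ and the observed log-odds. The following example explains why this works.

**Example 1** (Moving One Side of a Cut)**.** *Let $L=\infty$. Starting from $\mathbf w^*$, multiply the weights in a set $S$ by $e^t$, where $t>0$. The cost of each uncorrupted edge leaving $S$ rises by $t$, and that of each corrupted edge leaving $S$ falls by at most $t$. No other cost changes. So the total rises whenever the cut has an uncorrupted majority.*

Every change of the log-weights is a superposition of such moves, one for each level set of the change. This gives our first result.

**Theorem 1** (Informal)**.** *If $L=\infty$ and every cut of $G$ has an uncorrupted majority, then one linear program recovers $\mathbf w^*$ exactly.*

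In an Erdős-Rényi graph, the lead of the uncorrupted edges grows in proportion to the smaller side of the cut. The same argument then controls sampling noise.

**Theorem 2** (Informal)**.** *If $G^*$ is an Erdős-Rényi graph and at most a $1/4-\epsilon$ fraction of the edges at each vertex is contaminated, then with high probability this linear program has $\ell_1$ error at most $10b^2/(\epsilon\sqrt L)$.*

The main theorem of Agarwal et al. (2020) follows by taking $\epsilon=1/5$ (Corollary 1).

### 1.3. Related Work

The closest work is Agarwal et al. (2020), and we know of no other proof of their theorem. They solve a hitting-set linear program over short inconsistent cycles, round its solution to prune edges, and run a spectral algorithm on what remains. Their analysis needs estimates for noisy cycles, a diameter bound that survives adversarial deletions, a spectral gap for the pruned graph, and the Markov chain perturbation bounds of Agarwal et al. (2018). None of these is needed here. We do keep their cut-majority condition and the edge count behind their identifiability threshold. Fact 1(a,b) and Lemma 3 below are versions of that count, and are proved in full.

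The estimator is not new. Absolute deviation fits for ranking, and their connections with flows and cuts, appear in Hochbaum & Levin (2006), Jiang et al. (2011) and Osting et al. (2013). Bahreinian & Tron (2019) study when the ground truth minimizes this objective in the absence of noise. The two steps of Lemma 2 are also classical. The first is the triangle inequality argument of $\ell_1$ decoding (Candès & Tao, 2005; Karmalkar & Price, 2018). The second is the coarea formula familiar from Cheeger inequalities (Chung, 1997). Our contribution is to show that these tools suffice for the recovery theorem.

Related guarantees are known in robust synchronization, through truncated least squares (Huang et al., 2017), message passing on cycles (Lerman & Shi, 2019) and depth descent (Maunu & Lerman, 2020). The last of these tolerates corruption rates below $1/4$ for noiseless planar rotations, under assumptions on connectivity and initialization. Other work on BTL ranking treats different adversaries, such as Byzantine voters (Datar et al., 2022) or an adversary who changes the probabilities with which pairs are sampled (Lee et al., 2026).

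## 2. A Cut-Based Inequality for General Graphs

This section is deterministic, and $G$ is arbitrary.

**Definition 1** (Margin)**.** *The margin of a set $S\subseteq V$ is*
$$M(S)=|E_u(S,V\setminus S)|-|E_a(S,V\setminus S)|.$$

Note that $M(S)=M(V\setminus S)$ and $M(\emptyset)=0$.

**Theorem 1.** *Suppose that $L=\infty$ and that $M(S)>0$ for every nonempty $S\subsetneq V$. Then Algorithm 1 below returns $\mathbf w^*$. In this case the bound $b$ can also be dispensed with.*

---

**Algorithm 1** Least Absolute Deviations on Log-Odds

1. **Input:** the labelled graph $G=(V,E)$ and the bound $b$.
2. For each edge, move $p_{ij}$ to the nearest point of $I_b=\left[\frac1{1+b},\frac b{1+b}\right]$, and let $y_{ij}$ be the logit of that point.
3. Find $\mathbf x\in[0,\log b]^n$ minimizing $\sum_{\{i,j\}\in E}|x_i-x_j-y_{ij}|$.
4. Return $\mathbf w$, where $w_i=e^{x_i}/\sum_j e^{x_j}$.

---

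**Linear Program.** Since $y_{ji}=-y_{ij}$, the objective does not depend on how the edges are oriented. With one extra variable per edge, Step 3 is a linear program with $O(n+|E|)$ variables and constraints, so the algorithm is efficient. The following explicit bound is needed only to compare running times.

**Lemma 1.** *Step 3 can be carried out in $O\big(|E|(|E|+n\log n)\big)$ arithmetic operations.*

**Level Sets.** Steps 3 and 4 minimize
$$F(\mathbf w)=\sum_{\{i,j\}\in E}\big|\log(w_i/w_j)-y_{ij}\big|$$
over all $\mathbf w\in\Delta_n$ of skew at most $b$. In particular, the output satisfies $F(\mathbf w)\le F(\mathbf w^*)$. For any $\mathbf w\in\Delta_n$, define
$$h_i=\log(w_i/w_i^*),\qquad S_t=\{i:h_i>t\},\qquad \xi_{ij}=y_{ij}-\log(w_i^*/w_j^*).$$
The central step bounds the margins of the level sets $S_t$ by the noise on the uncorrupted edges alone.

**Lemma 2.** *If $\mathbf w\in\Delta_n$ and $F(\mathbf w)\le F(\mathbf w^*)$, then*
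$$\int_{-\infty}^{\infty}M(S_t)\,dt\;\le\;2\sum_{\{i,j\}\in E_u}|\xi_{ij}|.$$

The proofs of this section's statements are in the Appendix.

## 3. Recovery on Erdős-Rényi Comparison Graphs

### 3.1. The Contamination Model

We use the model of Agarwal et al. (2020) unchanged. The graph $G^*\sim G_{n,p}$ contains each pair independently with probability $p$, and $d:=np\ge k\log n$. For a corruption rate $\gamma$, the only restriction on the adversary is that the set $B=E_a\cup E_r$ of contaminated pairs satisfies
$$|B(i)|\le\gamma\,|E^*(i)|\qquad\text{for all }i\in V.\tag{1}$$

### 3.2. A Guarantee for Every Corruption Rate Below 1/4

**Theorem 2.** *In the model of Section 3.1, let $0<\epsilon\le1/4$, $k\ge8/\epsilon^2$ and $\gamma\le1/4-\epsilon$. With probability at least $1-4n^{1-\epsilon^2k/4}$, for every contamination satisfying (1), the output of Algorithm 1 obeys*
$$\|\mathbf w-\mathbf w^*\|_1\le\frac{10\,b^2}{\epsilon\sqrt L}.$$
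*This holds for every $L\ge1$, and for $L=\infty$ it says that $\mathbf w=\mathbf w^*$.*

Since $\log(np)/(125\log n)\le1/125<1/4-1/5$, we may take $\epsilon=1/5$ to obtain the following.

**Corollary 1** (Theorem 3 of Agarwal et al., 2020)**.** *In the model of Section 3.1, let $k\ge200$ and $\gamma\le\log(np)/(125\log n)$. With probability at least $1-4n^{1-k/100}$, Algorithm 1 returns $\mathbf w\in\Delta_n$ with*
$$\|\mathbf w-\mathbf w^*\|_1\le\frac{50\,b^2}{\sqrt L}\le100\,b^2\log(2b)\sqrt{\frac{\log n}L}.$$
*The factor $\log(2b)$ may be replaced by $\log b$ whenever $\log b\ge1/(2\sqrt{\log n})$. This covers all $b\ge2$, and every fixed $b>1$ once $n$ is large.*

The original statement is printed with $\log b$. Near $b=1$, this has to be read as $\log(2b)$. That is what the original proof gives, since its Theorem 4 contains $\log(b\delta)$ for a bounded degree ratio $\delta$. Appendix A.7 shows that no algorithm achieves the bound with $\log b$ uniformly as $b\downarrow1$.

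On the event of Fact 1 below, $|E|=O(nd)$. Lemma 1 then gives a running time of $O(n^2d^2)$, compared with $O(n^{2+o(1)}d^6)$ for the cycle-based linear program.

### 3.3. Analysis

All the randomness is handled by one statement about the truthful data, so the adversary's knowledge plays no role.

**Fact 1.** *In the setting of Theorem 2, the following hold together with probability at least $1-4n^{1-\epsilon^2k/4}$:*

*(a) $|E^*(i)|\le(1+\epsilon)d$ for every $i\in V$;*

*(b) $|E^*(S,V\setminus S)|\ge(1-\epsilon)d|S|/2$ whenever $|S|\le n/2$;*

*(c) $\sum_{\{i,j\}\in E^*}|\hat p_{ij}-p^*_{ij}|\le|E^*|/\sqrt L$.*

Parts (a) and (b) force every cut to have a large margin.

**Lemma 3.** *If (a), (b) and (1) hold with $\gamma\le1/4-\epsilon$, then $M(S)\ge\epsilon d\min(|S|,n-|S|)$ for every $S\subseteq V$.*

The sizes of the level sets, in turn, control the error.

**Lemma 4.** *If $\mathbf w,\mathbf w^*\in\Delta_n$ both have skew at most $b$, then*
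$$\|\mathbf w-\mathbf w^*\|_1\le\frac{2b}n\int_{-\infty}^\infty\min(|S_t|,n-|S_t|)\,dt.$$

*Proof of Theorem 2.* Assume (a), (b) and (c). The interval $I_b$ contains $p^*_{ij}$, so Step 2 moves no label further from $p^*_{ij}$. On $I_b$, the derivative $1/(q(1-q))$ of the logit is at most $(1+b)^2/b\le4b$. Hence $|\xi_{ij}|\le4b\,|\hat p_{ij}-p^*_{ij}|$ on $E_u\subseteq E^*$. Applying Lemmas 4 and 3, then Lemma 2, and then (c), we get
$$\|\mathbf w-\mathbf w^*\|_1\le\frac{2b}{\epsilon nd}\int_{-\infty}^\infty M(S_t)\,dt\le\frac{4b}{\epsilon nd}\sum_{\{i,j\}\in E_u}|\xi_{ij}|\le\frac{16\,b^2|E^*|}{\epsilon nd\sqrt L}.$$
By (a), $|E^*|\le(1+\epsilon)nd/2\le5nd/8$, which gives the stated bound. □

## 4. Conclusion and Discussion

The recovery theorem of Agarwal et al. (2020) follows from counting edges across the level sets of the error. The argument also answers the two algorithmic questions that close their paper. Theorem 1 gives efficient recovery on every graph satisfying the cut-majority condition. Theorem 2 raises the tolerable corruption rate on sparse random graphs to $1/4-\epsilon$, matching the identifiability threshold that they established. We have not tried to optimize the dependence on $b$. It would also be interesting to find an equally short analysis whose error bound improves with $d$ when $\gamma$ is small.

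## A. Appendix

Sections A.1–A.4 complete the proof of Theorem 2.

### A.1. Proof of Lemma 2

The edge $\{i,j\}$ contributes $|h_i-h_j-\xi_{ij}|-|\xi_{ij}|$ to $F(\mathbf w)-F(\mathbf w^*)$. By the triangle inequality, this is at least $|h_i-h_j|-2|\xi_{ij}|$, and also at least $-|h_i-h_j|$. Use the first bound on $E_u$ and the second on $E_a$. Since $F(\mathbf w)-F(\mathbf w^*)\le0$,
$$\sum_{\{i,j\}\in E_u}|h_i-h_j|-\sum_{\{i,j\}\in E_a}|h_i-h_j|\le2\sum_{\{i,j\}\in E_u}|\xi_{ij}|.$$
An edge $\{i,j\}$ has exactly one end in $S_t$ precisely when $\min(h_i,h_j)\le t<\max(h_i,h_j)$. This is an interval of length $|h_i-h_j|$, so the left side equals $\int M(S_t)\,dt$. □

### A.2. Proof of Fact 1

We use the inequalities stated in Section A.8. Put $\rho=e^{-\epsilon^2d/4}$, so that $n\rho\le n^{1-\epsilon^2k/4}\le1/2$.

(a) Each degree is stochastically dominated by a binomial variable of mean $d$. By the Chernoff bound, (a) fails with probability at most $ne^{-\epsilon^2d/3}\le n\rho$.

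(b) If $|S|=s\le n/2$, then $|E^*(S,V\setminus S)|$ is binomial with mean $s(n-s)p\ge sd/2$. By the Chernoff bound, $S$ violates (b) with probability at most $\rho^s$. There are at most $n^s$ such sets, so (b) fails with probability at most $\sum_{s\ge1}(n\rho)^s\le2n\rho$.

(c) We may assume $L<\infty$. Condition on a graph $G^*$ satisfying (b), and let $m=|E^*|$. Taking $|S|=1$ in (b) gives $m\ge(1-\epsilon)d/2\ge\epsilon^2d/4$. Orient each edge so that $i<j$. The sum in (c) is the maximum of
$$Z_\sigma=\sum_{\{i,j\}\in E^*}\sigma_{ij}(\hat p_{ij}-p^*_{ij})$$
over the $2^m$ choices of signs $\sigma_{ij}=\pm1$. For fixed $\sigma$, the variable $LZ_\sigma$ is a sum of $mL$ independent centered terms, one per comparison, each confined to an interval of length 1. Hoeffding's inequality gives $\Pr(LZ_\sigma\ge m\sqrt L)\le e^{-2m}$. So (c) fails with conditional probability at most $2^me^{-2m}\le e^{-m}\le\rho$.

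The total failure probability is at most $4n\rho$. □

### A.3. Proof of Lemma 3

By symmetry, assume $|S|\le n/2$. By (1) and (a), we have $|B(S,V\setminus S)|\le\gamma(1+\epsilon)d|S|$. Both $E^*\setminus E_u$ and $E_a$ are contained in $B$. Hence, by (b),
$$\begin{aligned}M(S)&\ge|E^*(S,V\setminus S)|-2|B(S,V\setminus S)|\\&\ge\Big(\tfrac{1-\epsilon}2-2\big(\tfrac14-\epsilon\big)(1+\epsilon)\Big)d|S|=(\epsilon+2\epsilon^2)\,d|S|.\qquad\square\end{aligned}$$

### A.4. Proof of Lemma 4

All entries of $\mathbf w$ and $\mathbf w^*$ are at most $b/n$. By the mean value theorem, $|w_i-w_i^*|\le(b/n)|h_i|$. Also, $w_i-w_i^*$ has the sign of $h_i$. The positive and negative parts of $\mathbf w-\mathbf w^*$ each have total mass $\frac12\|\mathbf w-\mathbf w^*\|_1$, because both vectors sum to 1. Therefore
$$\|\mathbf w-\mathbf w^*\|_1\le\frac{2b}n\min\Big(\sum_ih_i^+,\ \sum_ih_i^-\Big).$$

If $|S_0|\le n/2$, then $|S_t|\le n/2$ for all $t\ge0$. The integral in the lemma is then at least $\int_0^\infty|S_t|\,dt=\sum_ih_i^+$.

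Otherwise $|S_t|>n/2$ for all $t\le0$, and the integral is at least $\int_{-\infty}^0(n-|S_t|)\,dt=\sum_ih_i^-$. □

### A.5. Proof of Theorem 1

Here $\xi_{ij}=0$ on $E_u$. Let $\mathbf w\in\Delta_n$ differ from $\mathbf w^*$. Both vectors sum to 1, so $h$ is not constant. Every nonempty proper subset of $V$ has margin at least 1, and hence
$$\int M(S_t)\,dt\ge\max_ih_i-\min_ih_i>0.$$
By Lemma 2, $F(\mathbf w)>F(\mathbf w^*)$. Thus $\mathbf w^*$ is the unique minimizer of $F$ on all of $\Delta_n$.

The only property of the $y_{ij}$ used here, besides antisymmetry, is that $\xi_{ij}=0$ on $E_u$. So if no bound $b$ is available, set $y_{ij}=\operatorname{logit}p_{ij}$ when $0<p_{ij}<1$ and $y_{ij}=0$ otherwise, and minimize over $\mathbb R^n$ in Step 3. □

### A.6. Proof of Lemma 1

We use the successive shortest path algorithm (Ahuja et al., 1993, Chapter 9). Consider a minimum cost flow problem with $N$ nodes, $A$ arcs, nonnegative costs, and integer or infinite capacities. Suppose that the supplies and demands are integers, each totalling $U$, and that every node can reach every other along uncapacitated arcs. Then the algorithm finds an optimal flow and optimal dual potentials with at most $U$ shortest path computations, each taking $O(A+N\log N)$ operations.

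Build a network on $V\cup\{0\}$. For each edge $\{i,j\}\in E$, add arcs $(i,j)$ and $(j,i)$ of capacity 1, with costs $y_{ij}$ and $y_{ji}$. For each $i\in V$, add uncapacitated arcs $(i,0)$ and $(0,i)$, with costs $\log b$ and $0$. With potentials normalized by $x_0=0$, the dual of the minimum cost circulation problem is
$$\max_{\mathbf x\in[0,\log b]^n}\ -\sum_{\{i,j\}\in E}\Big((x_i-x_j-y_{ij})^++(x_j-x_i-y_{ji})^+\Big).$$
Since $y_{ji}=-y_{ij}$, this is Step 3.

At most $|E|$ arcs have negative cost, and each has capacity 1. Saturating them leaves a residual problem with nonnegative costs, the same optimal potentials, and $U\le|E|$. As $N=n+1$ and $A=2|E|+2n$, the bound follows. □

### A.7. The Factor $\log b$ Near $b=1$

We show that no absolute constant $c$ makes the error bound $cb^2\log b\sqrt{\log n/L}$ achievable with high probability for all $b>1$, even without corruption.

Fix an even $n$, any $p$, and an integer $L\ge64c^2\log n$. The proposed bound is then at most $(b^2\log b)/8$. Compare the uniform weight vector with one in which half the items are $b$ times as heavy as the rest. Both have skew at most $b$, and their $\ell_1$ distance is $(b-1)/(b+1)$. For $b$ close to 1, this exceeds twice the proposed bound, so no output is acceptable for both vectors.

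As $b\downarrow1$ with $n$, $p$ and $L$ fixed, the total variation distance between the two data distributions tends to 0. Any algorithm therefore succeeds on one of the two instances with probability at most $1/2+o(1)$. □

### A.8. Concentration Inequalities

**Theorem 3** (Chernoff bounds; see Mitzenmacher & Upfal, 2005)**.** *If $X$ is binomial with mean $\mu$ and $0<\epsilon<1$, then*
$$\Pr\big(X\le(1-\epsilon)\mu\big)\le e^{-\epsilon^2\mu/2}\qquad\text{and}\qquad\Pr\big(X\ge(1+\epsilon)\mu\big)\le e^{-\epsilon^2\mu/3}.$$

**Theorem 4** (Hoeffding, 1963)**.** *If $X$ is a sum of $N$ independent mean-zero random variables, each taking values in an interval of length 1, then $\Pr(X\ge s)\le e^{-2s^2/N}$ for all $s\ge0$.*
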